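# Nash equilibria of convex chance-constrained investment games: two firms versus three, and a sharp cost threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the investment game of Peng, Yadav, Lisser and Singh with $n$ firms. Each firm pays quadratic transaction costs and limits its losses by one joint chance constraint. We assume that the risk functions are convex and efficiently computable, and that a strictly feasible point is given. For two firms, an $\epsilon$-Nash equilibrium can then be found in time polynomial in the input length and $\log(1/\epsilon)$. For three firms and $\epsilon$ given in binary, the problem is PPAD-hard, even with normal returns and a constant number of portfolios. We also find the exact threshold in the transaction costs. Suppose that at most $m\ge2$ firms are active in each portfolio, and that their cost coefficients differ by a factor of at most $\rho$. The problem is polynomial if $(\rho-1)^2/\rho\le 4(m+1)/\lfloor m^2/4\rfloor$. For every larger $\rho$ it is PPAD-hard when the number of firms is part of the input, even with two assets per portfolio and inverse-polynomial accuracy.

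**Keywords** Chance-constrained game · Nash equilibrium · Portfolio · PPAD-hardness · Monotone game

## 1 Introduction

A game has a Nash equilibrium if its strategy sets are convex and compact and each payoff is continuous and concave in the player's own strategy [17]. In a chance-constrained game, the constraints are random and must hold with a prescribed probability, so convexity needs an argument. Peng, Singh and Lisser [15] gave one for independent normal rows, using logarithmic variables. Peng, Yadav, Lisser and Singh [16] extended it to several elliptical distributions and their finite mixtures. Nguyen, Lisser and Singh [12] treated rows coupled by an Archimedean copula.

Less is known about computation. Zero-sum games with individual chance constraints reduce to second-order cone programs [19]. For joint chance constraints, [16] introduced a game between two investment firms and solved random instances by alternating best responses, without a convergence guarantee. Related multi-portfolio games have been solved under potential or monotonicity conditions [10, 20]. Multimarket Cournot games with affine prices and quadratic production costs are solvable in polynomial time [7].

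Lower bounds for equilibrium problems usually take the form of hardness for the class PPAD [13]. This is known for general concave games [14], and for splittable congestion games on networks, even with two players [9]. Hajiaghayi and Mahdavi [6] found sharp thresholds for network Cournot games in terms of the degree of the price function and the number of firms per market. These results use general payoffs, flow constraints or nonlinear prices. They do not cover the game of [16], in which each portfolio is a strongly concave weighted potential game and the portfolios are linked by only one inequality per firm.

In this paper we determine how far the computational part of [16] can be taken. Table 1 lists the results, all of which concern games satisfying the convexity, computability and strict feasibility conditions of Assumption 1. The threshold $\rho_m>1$ is defined for $m\geq2$ by

$$\frac{(\rho_m-1)^2}{\rho_m}=\frac{4(m+1)}{\lfloor m^2/4\rfloor}. \tag{1}$$

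Thus $\rho_2=7+4\sqrt3$, $\rho_3=5+2\sqrt6$ and $\rho_m=1+4/\sqrt m+O(1/m)$.

Table 1: Complexity of finding an $\epsilon$-Nash equilibrium, with $\epsilon$ given in binary.

| Number of firms | Active firms per portfolio | Bound on the cost ratio | Result |
|---|---|---|---|
| $2$ | any | none | polynomial (Theorem 1) |
| any | $\le m$ | $\rho_m$ | polynomial (Theorem 2) |
| $3$ | any | $64$ | PPAD-hard (Theorem 3) |
| part of the input | $\le m$ | any fixed $\rho>\rho_m$ | PPAD-hard (Theorem 4) |
| fixed $n\ge4$ | any | any fixed $\rho>\rho_{\lfloor n/2\rfloor}$ | PPAD-hard (Theorem 4) |

The change between two and three firms has a simple source. An equilibrium is determined by $n$ Lagrange multipliers, and monotonicity eliminates one of them. With two firms, a one-dimensional problem remains. We show that with three firms the remaining problem can be an arbitrary planar fixed point problem.

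Three ideas in the proofs have earlier counterparts. Chen, Paparas and Yannakakis [1] turned a failure of monotonicity into PPAD-hardness for exchange markets. The reduction in [6] also passes through an auxiliary quadratic game implemented at a small scale. Fearnley et al. [4], following Krentel, simulate circuits by nonconvex quadratic programs with geometrically decreasing weights. Our programs must be convex, so we cancel the circuit's effect on its inputs by a second portfolio that carries the dual program.

Section 2 describes the game and Section 3 gives the algorithms. Section 4 develops the constructions from which Section 5 derives the lower bounds. Section 6 concludes, and two longer proofs are placed in the appendices.

## 2 The model

Let $I=\{1,\dots,n\}$ be the set of firms and $J=\{1,\dots,K\}$ the set of portfolios. The portfolios have pairwise disjoint sets of assets $\mathcal A_k$. In portfolio $k$, firm $i$ chooses a vector $x_k^i$ from

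$$X_k^i=\{x\in\mathbb R^{\mathcal A_k}\mid x\ge \ell_i\mathbf 1,\ \mathbf 1^\top x\le W_k^i\},$$

where $\ell_i>0$ and $W_k^i\ge|\mathcal A_k|\ell_i$. Put $X^i=\prod_kX_k^i$ and $X=\prod_iX^i$. The return vectors $R_k^i$, $k\in J$, are independent and have means $\mu_k^i$. With cost coefficients $c_k^i>0$, the payoff of firm $i$ is

$$u_i(x)=\sum_{k\in J}\Big[(\mu_k^i)^\top x_k^i-c_k^i(x_k^i)^\top\sum_{j\in I}x_k^j\Big].$$

The firm requires $\mathbb P\{-(x_k^i)^\top R_k^i\le d_k^i,\ k\in J\}\ge\alpha_i$. Define the *risk functions*

$$h_k^i(x)=-\log\mathbb P\{-x^\top R_k^i\le d_k^i\},\qquad H^i(x^i)=\sum_{k\in J}h_k^i(x_k^i)+\log\alpha_i .$$

By independence, the feasible strategy set is $S^i=\{x^i\in X^i\mid H^i(x^i)\le0\}$. For $n=2$ this is the game of [16, Section 5].

A profile $x\in S=\prod_iS^i$ is an *$\epsilon$-Nash equilibrium* if $u_i(y,x^{-i})\le u_i(x)+\epsilon$ for all $i\in I$ and $y\in S^i$. Firm $i$ is *active* in portfolio $k$ if $W_k^i>|\mathcal A_k|\ell_i$. Otherwise $X_k^i$ is a single point. The *cost ratio* of the game is the largest quotient $c_k^i/c_k^j$ with $i$ and $j$ both active in $k$.

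**Assumption 1** The numbers $\ell_i,W_k^i,c_k^i,\alpha_i$ and the vectors $\mu_k^i$ are rational, and the following hold.

1. Each $h_k^i$ is convex on $X_k^i$, with a Lipschitz constant given in the input.
2. Each $h_k^i$ can be evaluated at a rational point of $X_k^i$ with error $2^{-b}$, in time polynomial in $b$ and the encoding lengths.
3. The input contains a rational $\bar x\in X$ and a rational $s>0$ with $H^i(\bar x^i)\le-s$ for all $i$.

Under Assumption 1 a Nash equilibrium exists [17]. Condition 2 holds, for example, for normal mixtures with rational parameters, positive definite covariance matrices, and nonnegative means and loss levels.

*Polynomial time* means polynomial in the input length and in the logarithm of the inverse accuracy. A positive rational is *moderate* if it can be computed from the input in polynomial time. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{Id}$ for the identity matrix and $e_i$ for the unit vectors.

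For the lower bounds, fix any rational $\alpha\in(1/2,1)$. Our hard instances also satisfy the following.

**Assumption 2** All confidence levels equal $\alpha$, and all loss levels are positive. All returns are normal, with positive means and rational positive definite covariance matrices. In the variables $\log x$, every risk function is convex and every payoff is concave in the firm's own variables.

The hard instances are therefore concave games both in the original variables and in the logarithmic variables of [16]. We verify this directly, without the sign conditions on means and covariances used in [16].

We use three known results. A *linear circuit* is a circuit built from rational constants, multiplication by rational constants, and the gates $+,-,\max,\min$.

**Fact 1** (ellipsoid method [5, Section 4.3]) Consider minimizing a convex function over a product of rational simplices, subject to convex inequalities. Suppose that all functions have moderate Lipschitz constants and can be evaluated to any accuracy in polynomial time. Suppose also that a point satisfying the inequalities with a moderate margin is given. Then a feasible $\epsilon$-optimal point can be found in polynomial time.

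The method itself returns an almost feasible point. Projection onto the simplices, followed by a short step towards the given point, makes it feasible.

**Fact 2** ([2, Theorem 3.7], strengthening [11]) Given a linear circuit $f:[0,1]^2\to[0,1]^2$, it is PPAD-hard to find $\xi$ with $\|f(\xi)-\xi\|_\infty\le1/5$.

**Fact 3** ([18]) For some rational constant $\epsilon_0\in(0,1)$, it is PPAD-hard to find an $\epsilon_0$-Nash equilibrium of a polymatrix game with two actions per player and total payoffs in $[0,1]$.

## 3 Computation of Nash equilibrium in polynomial time

### 3.1 Two firms

For $\lambda\in\mathbb R^n_+$, let $x(\lambda)$ be the minimizer over $X$ of the $1$-strongly convex function

$$P_\lambda(x)=\sum_{k\in J}\Big[\frac12\sum_i\|x_k^i\|^2+\frac12\Big\|\sum_ix_k^i\Big\|^2+\sum_i\frac{\lambda_ih_k^i(x_k^i)-(\mu_k^i)^\top x_k^i}{c_k^i}\Big].$$

Put $\gamma_i(\lambda)=H^i(x^i(\lambda))$.

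**Lemma 1** Under Assumption 1 there are moderate numbers $L$ and $\bar\lambda$ such that the following hold on $[0,\bar\lambda]^n$.

1. The map $\gamma$ is $L$-Lipschitz and can be evaluated to any accuracy in polynomial time.
2. The function $\gamma_i$ is nonincreasing in $\lambda_i$, and $\gamma_i(\lambda)\le0$ when $\lambda_i=\bar\lambda$.
3. Given a rational $\lambda$ with $\gamma_i(\lambda)\le\delta$ and $\min\{\lambda_i,-\gamma_i(\lambda)\}\le\delta$ for all $i$, an $L\delta$-Nash equilibrium can be computed in polynomial time.

*Proof* The difference $P_\lambda-P_{\lambda'}$ has a Lipschitz constant that is a moderate multiple of $\|\lambda-\lambda'\|$. By strong convexity, the same quantity bounds $\|x(\lambda)-x(\lambda')\|$. Fact 1 and strong convexity allow us to approximate $x(\lambda)$. This proves part 1.

The minimization separates over portfolios. If $\lambda$ and $\lambda'$ differ only in coordinate $i$, adding the two optimality inequalities for portfolio $k$ gives

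$$(\lambda_i-\lambda_i')\big(h_k^i(x_k^i(\lambda))-h_k^i(x_k^i(\lambda'))\big)\le0.$$

Summing over $k$ shows that $\gamma_i$ is nonincreasing in $\lambda_i$.

As a function of $x_k^i$ alone, $P_\lambda$ differs from $-(u_i-\lambda_iH^i)/c_k^i$ by a constant. Hence

$$u_i(y,x^{-i}(\lambda))-\lambda_iH^i(y)\le u_i(x(\lambda))-\lambda_i\gamma_i(\lambda)\qquad\text{for all }y\in X^i. \tag{2}$$

Let $U$ be a moderate bound on the oscillation of the payoffs on $X$. Taking $y=\bar x^i$ gives $\lambda_i(\gamma_i(\lambda)+s)\le U$. So part 2 holds with $\bar\lambda=U/s$.

For part 3, (2) shows that a deviation to $S^i$ gains at most $-\lambda_i\gamma_i(\lambda)\le\delta\max\{\bar\lambda,\max|H^i|\}$ over $x(\lambda)$. Compute $x'\in X$ within distance $\delta$ of $x(\lambda)$ and with all $H^i\le2\delta$. Move it a fraction $2\delta/(2\delta+s)$ of the way to $\bar x$. The resulting point is feasible by convexity, and its distance from $x(\lambda)$ is at most a moderate multiple of $\delta$. The payoffs have moderate Lipschitz constants, so part 3 follows after enlarging $L$. □

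**Theorem 1** For two-firm games satisfying Assumption 1, an $\epsilon$-Nash equilibrium can be computed in polynomial time, whatever the cost ratio.

*Proof* Put $\delta=\epsilon/L$ and $\nu=\delta/(2\bar\lambda)$. For $t\in[0,\bar\lambda]$, the function $q_t(\lambda_1)=\gamma_1(\lambda_1,t)-\nu\lambda_1$ decreases at rate at least $\nu$ and is negative at $\bar\lambda$. Let $\Lambda(t)$ be its zero, or $0$ if it has none.

The function $\Lambda$ is $(L/\nu)$-Lipschitz. Since $|\lambda_1-\Lambda(t)|\le|q_t(\lambda_1)|/\nu$, bisection with approximate values of $q_t$ computes $\Lambda(t)$ to any accuracy in polynomial time.

Therefore $\psi(t)=\gamma_2(\Lambda(t),t)$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Also $\psi(\bar\lambda)\le0$. A second bisection either certifies $\psi(0)\le\delta/2$, in which case we take $t=0$, or finds $t$ with $|\psi(t)|\le\delta/2$. The vector $(\Lambda(t),t)$ satisfies the inequalities in part 3 of Lemma 1 with $\delta/2$. A close rational approximation satisfies them with $\delta$. □

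### 3.2 Small cost ratio

Let $E_m=\mathrm{Id}+\mathbf 1\mathbf 1^\top\in\mathbb R^{m\times m}$.

**Lemma 2** Let $m\geq2$. The form $z^\top CE_mz$ is positive semidefinite for every $C=\operatorname{diag}(c)$ with $c\in[1,\rho]^m$ if and only if $\rho\le\rho_m$. If $\rho<\rho_m$, all these forms are positive definite.

*Proof* Put $y=C^{1/2}z$, $a=C^{1/2}\mathbf 1$ and $b=C^{-1/2}\mathbf 1$. The form becomes $\|y\|^2+(a^\top y)(b^\top y)$, whose least eigenvalue is $1+(m-\|a\|\|b\|)/2$. This is nonnegative exactly when $\sum_{i,j}c_i/c_j\le(m+2)^2$.

We maximize the sum as in the classical inequality of Schweitzer. It is convex in each $c_i$, so its maximum is attained at a vertex of the cube. At a vertex with $q$ coordinates equal to $\rho$, its value is $m^2+q(m-q)(\rho-1)^2/\rho$. Maximizing over $q$ gives (1). □

**Theorem 2** Consider games satisfying Assumption 1 with at most $m$ active firms per portfolio and cost ratio at most $\rho_m$. An $\epsilon$-Nash equilibrium can be computed in polynomial time. If the cost ratio is below $\rho_m$, the Nash equilibrium is unique.

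*Proof* Delete the coordinates of inactive firms, which are fixed. The map $V(x)=(-\nabla_{x^i}u_i(x))_{i\in I}$ is affine. Its linear part has one block for each asset. Each block is a positive multiple of a principal submatrix of a matrix $CE_m$ from Lemma 2. Thus $V$ is monotone, and strictly monotone when the cost ratio is below $\rho_m$. Strict monotonicity gives uniqueness [17].

Consider the usual gap function [3],

$$\operatorname{gap}(x)=\max_{y\in S}V(x)^\top(x-y).$$

It is a maximum of convex quadratics and has a moderate Lipschitz constant. It is nonnegative on $S$ and vanishes at Nash equilibria. By Fact 1 it can be evaluated to any accuracy. A second use of Fact 1 finds $x\in S$ with $\operatorname{gap}(x)\le\epsilon$. By concavity of the payoffs, $x$ is an $\epsilon$-Nash equilibrium. □

## 4 Quadratic markets

The following object describes a game near a given profile. The price $p_i$ is a rescaled multiplier of the chance constraint of firm $i$, and $g_i$ is that firm's excess demand for risk.

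**Definition 1** A *quadratic market* consists of a vector $\beta\in\mathbb Q^n$ and finitely many *cells*. Cell $k$ has a nonempty set of firms $I_k\subseteq I$ and a dimension $N_k$. Each $i\in I_k$ has a cost $c_k^i>0$, vectors $a_k^i,r_k^i\in\mathbb R^{N_k}$ and a symmetric positive semidefinite matrix $Q_k^i$, all rational. For $p\in[0,1]^n$, let $z_k(p)$ solve the complementarity problem

$$0\le z^i\ \perp\ F_k^i(z,p):=c_k^i\Big(z^i+\sum_{j\in I_k}z^j\Big)+Q_k^iz^i+p_ia_k^i-r_k^i\ \ge0,\qquad i\in I_k. \tag{3}$$

The *demand* is $g_i(p)=\sum_{k:\,i\in I_k}(a_k^i)^\top z_k^i(p)-\beta_i$. A vector $p\in[0,1]^n$ is *$\delta$-clearing* if, for all $i$,

$$p_i<1-\delta\ \Rightarrow\ g_i(p)\le\delta,\qquad\quad p_i>\delta\ \Rightarrow\ g_i(p)\ge-\delta .$$

The *cost ratio* of the market is the largest ratio of two costs in one cell.

The map $(F_k^i/c_k^i)_{i\in I_k}$ is the gradient of a $1$-strongly convex quadratic function of $z$. So $z_k(p)$ exists and is unique, and its norm is at most the norm of this gradient at $z=0$. Adding a vector $e$ to the gradient moves the minimizer over any closed convex set by at most $\|e\|$.

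We may declare a firm *free* in a cell, meaning that $z^i$ is unrestricted and $F_k^i=0$. This adds no generality. The norm bound still holds, so a translation makes the free variables nonnegative for all $p\in[0,1]^n$. The translation changes only the vectors $r_k^j$ and $\beta$.

Demand maps can be added by taking the union of their cells, and shifted by changing $\beta$. They can be multiplied by a positive rational by scaling all data. These operations preserve the set of firms and the cost ratio of each cell.

**Lemma 3** Let a quadratic market and a rational $\delta\in(0,1)$ be given. Let $T\ge2$ be an integer that bounds $n$, the number of cells, all $N_k$, all $1/c_k^i$, $1/\delta$, and the absolute values of all data. In polynomial time one can construct an $n$-firm game satisfying Assumptions 1 and 2, and an accuracy $\epsilon\ge T^{-O(1)}$, with the following properties.

1. Cell $k$ corresponds to a portfolio with $N_k+1$ assets, active firms $I_k$ and costs $c_k^i$.
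2. There are $3n+1$ further portfolios, each with at most two assets and at most one active firm.
3. From any $\epsilon$-Nash equilibrium, a $\delta$-clearing vector can be computed in polynomial time.

*Proof* See Appendix A. □

The next lemma inserts a circuit into the demand of one firm, while changing the other demands only linearly.

**Lemma 4** Fix $\rho>1$. Let $i,j,l$ be distinct firms and let $f:[0,1]^2\to[0,1]$ be a linear circuit. In polynomial time one can construct a rational matrix $A$ and a market with two cells on $\{i,j,l\}$ and cost ratio at most $\rho$, whose demand is $\hat f(p)e_i-Ap$. Here $|\hat f(p)-f(p_j,p_l)|\le1/99$ for all $p\in[0,1]^n$.

*Proof* See Appendix B. □

It remains to control the linear terms. Take a one-dimensional cell with $q$ free firms, $Q^i=0$, $r^i=0$ and $a^i=c^iD_{ii}$, where $D$ is a rational diagonal matrix. Then $E_qz=-Dp$. With $C=\operatorname{diag}(c)$, the demand is $-CDE_q^{-1}Dp$.

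Let $\mathcal K(m,\rho)$ be the set of nonnegative rational combinations of the matrices $CDE_q^{-1}D$, padded with zeros, where $q\le m$ and the costs have ratio at most $\rho$. For each $M\in\mathcal K(m,\rho)$, the map $-Mp$ is the demand of a market with one-dimensional cells. The set $\mathcal K(m,\rho)$ contains all nonnegative rational diagonal matrices. It is invariant under $M\mapsto DMD$ for rational diagonal $D$.

**Lemma 5**

1. For every $\rho>1$ there is a constant $\Gamma$ such that $\eta\,\mathrm{Id}+A\in\mathcal K(2,\rho)$ for all rational $A$ and $\eta$ with $\eta\ge\Gamma\sum_{i,j}|A_{ij}|$. The representation is explicit and has $O(n^2)$ terms.
2. For $w=(1,1,-4)^\top$, we have $ww^\top-\frac1{65}\mathrm{Id}\in\mathcal K(2,64)$.
3. Let $\rho>\rho_m$. There are a rational $\eta>0$ and a symmetric rational $m\times m$ matrix $\mathcal L$, with zero row sums and off-diagonal entries at most $-1$, such that $\mathcal L-\eta\,\mathrm{Id}\in\mathcal K(m,\rho)$.

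*Proof* Let $t>1$ be rational with $t^2\le\rho$. On the firms $i,j$, take $C=\frac3{t^2}\operatorname{diag}(t^2,1)$ and $D=\operatorname{diag}(1,\mp t)$. This gives

$$M_{ij}^\pm=2e_ie_i^\top+2e_je_j^\top\pm\big(t\,e_ie_j^\top+t^{-1}e_je_i^\top\big)\in\mathcal K(2,\rho).$$

Consequently $\mathcal K(2,\rho)$ contains

$$\frac{tM_{ij}^\pm+t^{-1}M_{ji}^\mp}{t^2-t^{-2}}=\pm e_ie_j^\top+\frac{2}{t-t^{-1}}\big(e_ie_i^\top+e_je_j^\top\big).$$

Use these matrices to produce the off-diagonal entries of $A$. With $\Gamma=1+2/(t-t^{-1})$, the remaining diagonal is nonnegative. This proves part 1.

For three firms and $t=8$, we have

$$\frac8{65}\sum_{i\ne j}M_{ij}^+=\mathbf 1\mathbf 1^\top-\frac1{65}\mathrm{Id}.$$

Multiply on both sides by $D=\operatorname{diag}(w)$ and add $(D^2-\mathrm{Id})/65$. This proves part 2.

For part 3, Lemma 2 and continuity give a rational $C$ with ratio at most $\rho$ and a vector $z$ with $z^\top CE_mz<0$. Put

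$$M=CE_m^{-1}+E_m^{-1}C.$$

Both terms belong to $\mathcal K(m,\rho)$; the second has costs $C^{-1}$ and $D=C$. The matrix $M$ is symmetric, with off-diagonal entries $-(c_i+c_j)/(m+1)$. For $y=E_mz$ we have $y^\top My=2z^\top CE_mz<0$. So its least eigenvalue is negative, and by the Perron–Frobenius theorem this eigenvalue has a positive eigenvector.

Hence some rational $v>0$ satisfies $Mv<0$ componentwise. The matrix $\operatorname{diag}(v)M\operatorname{diag}(v)$ has negative off-diagonal entries and negative row sums. Scale it so that the off-diagonal entries are at most $-1$. Then add a nonnegative diagonal matrix to make all row sums equal to one negative number $-\eta$. The result has the form $\mathcal L-\eta\,\mathrm{Id}$. □

**Lemma 6** Let $m\geq2$, $\rho>1$ and $M_0-\eta\,\mathrm{Id}\in\mathcal K(m,\rho)$, with $\eta>0$ rational. Suppose that $\varphi(p)-Ap$ is the demand of a market, where $A$ is rational. For every rational $\sigma>0$ with $\sigma\Gamma\sum_{i,j}|A_{ij}|\le\eta$, the map $-M_0p+\sigma\varphi(p)$ is also a demand. Its market is obtained by scaling the given one and adding one-dimensional cells with at most $m$ firms and cost ratio at most $\rho$.

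*Proof* Write the map as

$$\sigma\big(\varphi(p)-Ap\big)-(M_0-\eta\,\mathrm{Id})p-(\eta\,\mathrm{Id}-\sigma A)p,$$

and apply part 1 of Lemma 5 to the last term. □

## 5 Hardness of computing a Nash equilibrium

Whenever $f=(f_1,f_2)$ is a circuit from Fact 2, we extend it to $\mathbb R^2$ by first projecting onto the unit square. It remains a linear circuit. Bounding its gates one at a time gives a moderate Lipschitz constant $L_f\ge1$ for the maximum norm.

### 5.1 Three firms

**Theorem 3** Fix a rational $\alpha\in(1/2,1)$. Finding an $\epsilon$-Nash equilibrium, with $\epsilon$ given in binary, is PPAD-hard for games that satisfy Assumptions 1 and 2 and have three firms, a constant number of portfolios and cost ratio at most $64$.

*Proof* Let $f$ be as in Fact 2. Put $w=(1,1,-4)^\top$ and $t=w^\top p+1$. Note that $p_1-t=4p_3-p_2-1$ does not involve $p_1$, and that $p_2-t$ does not involve $p_2$.

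Apply Lemma 4 to $f_1(p_1-t,p_2)$ for firm 1, and to $f_2(p_1,p_2-t)$ for firm 2. Call the resulting approximations $\hat f_1$ and $\hat f_2$. Next apply Lemma 6 with $M_0=ww^\top$, using part 2 of Lemma 5, and with $\varphi=(\hat f_1-p_1,\hat f_2-p_2,0)$. After a shift, we obtain a moderate $\sigma\le1$ and a market with demand

$$g_1=-t+\sigma(\hat f_1-p_1),\qquad g_2=-t+\sigma(\hat f_2-p_2),\qquad g_3=4t.$$

This market has a constant number of cells and cost ratio at most $64$. Put $\delta=\sigma/(100L_f)$. By Lemma 3, it suffices to obtain an approximate fixed point of $f$ from any $\delta$-clearing vector $p$.

If $p_3\le\delta$, then $t\ge1-4\delta$ and $g_3>\delta$. If $p_3\ge1-\delta$, then $t\le-1+4\delta$ and $g_3<-\delta$. Both cases contradict clearing. Hence $|g_3|\le\delta$, so $|t|\le\delta/4$.

Put $\xi=(p_1,p_2)$. For $i=1,2$,

$$\Big|\frac{g_i(p)}\sigma-\big(f_i(\xi)-\xi_i\big)\Big|\le\frac{\delta}{4\sigma}+\frac{L_f\delta}4+\frac1{99}<\frac1{50}.$$

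If $f_i(\xi)-\xi_i>1/5$, then $p_i<4/5<1-\delta$ and $g_i(p)>\sigma/10>\delta$, a contradiction. The case $f_i(\xi)-\xi_i<-1/5$ is symmetric. Thus $\|f(\xi)-\xi\|_\infty\le1/5$. □

*Remark 1* The joint constraint is essential. Suppose that it is replaced by one convex, strictly feasible chance constraint for each portfolio. The feasible set is then a product over firms and portfolios. Minimizing $P_0$ over it gives a Nash equilibrium, for any number of firms and any costs.

### 5.2 Cost ratio above the threshold

Fix $m\ge2$ and $\rho>\rho_m$, and take $\mathcal L$ and $\eta$ from part 3 of Lemma 5. Divide $Nm$ firms into $N$ groups of size $m$. Let $M_0$ be block diagonal with one copy of $\mathcal L$ for each group, so that $M_0-\eta\,\mathrm{Id}\in\mathcal K(m,\rho)$. Let $i(s)$ be the first firm of group $s$, and write $\xi_s=p_{i(s)}$.

**Lemma 7** Let $0<\sigma\le1$ and $|\varphi_s|\le1$ on $[0,1]^{Nm}$. Suppose that $p$ is $(\sigma^2/m)$-clearing for

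$$g(p)=-M_0p+\sigma\sum_{s=1}^N\varphi_s(p)e_{i(s)}. \tag{4}$$

Then prices in the same group differ by at most $2\sigma$, and

$$\xi_s<1-3\sigma\ \Rightarrow\ \varphi_s(p)\le\sigma,\qquad\quad \xi_s>3\sigma\ \Rightarrow\ \varphi_s(p)\ge-\sigma. \tag{5}$$

*Proof* Put $\delta=\sigma^2/m\le\sigma$. Let $p_i$ and $p_j$ be the largest and smallest prices in a group. If $p_i\le\delta$, then $p_i-p_j\le\delta$. Otherwise $g_i(p)\ge-\delta$, and therefore

$$p_i-p_j\le(M_0p)_i\le\delta+\sigma\le2\sigma.$$

If $\xi_s<1-3\sigma$, every price in group $s$ is below $1-\delta$. Every demand in the group is then at most $\delta$. The columns of $\mathcal L$ sum to zero, so adding these demands gives $\sigma\varphi_s(p)\le m\delta=\sigma^2$. The other implication is symmetric. □

**Theorem 4** Fix a rational $\alpha\in(1/2,1)$, an integer $m\ge2$ and $\rho>\rho_m$. Consider games that satisfy Assumptions 1 and 2 and have cost ratio at most $\rho$. Finding an $\epsilon$-Nash equilibrium is PPAD-hard in each of the following cases.

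1. The number of firms is part of the input. Every portfolio has at most two assets and at most $m$ active firms, and $1/\epsilon$ is bounded by a polynomial in the input length.
2. The number of firms is any fixed $n\ge2m$. There are $O(n^2)$ portfolios, each with at most $\max\{m,3\}$ active firms, and $\epsilon$ is given in binary.

*Proof* For case 1, take a polymatrix game from Fact 3 with $N$ players. Let $\xi_s$ be the probability that player $s$ chooses her first action. Her gain from the first action over the second is an affine function $\pi_s(\xi)\in[-1,1]$. Round its coefficients to the nearest multiples of $\epsilon_0/(N+1)$, and call the result $2\varphi_s$. Then $|2\varphi_s-\pi_s|\le\epsilon_0/2$ and $|\varphi_s|\le1$.

Since each $\varphi_s$ is affine, Lemma 6 applies to a market without cells and produces the demand (4). We can take $\sigma\le\epsilon_0/6$ with $1/\sigma$ an integer bounded by a polynomial in $N$. All cells are one-dimensional. The matrices represented in Lemma 6 have polynomially bounded entries and a polynomially bounded common denominator. Hence $T$ in Lemma 3 can be taken polynomial in $N$, with $\delta=\sigma^2/m$.

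At a $\delta$-clearing vector, (5) bounds the regret of player $s$ by

$$\max\{(1-\xi_s)\pi_s(\xi),\,-\xi_s\pi_s(\xi)\}\le3\sigma+\epsilon_0/2\le\epsilon_0.$$

Lemma 3 now proves case 1.

For case 2, take $f$ from Fact 2 and use $N=2$ groups. Let $\xi_s'$ be the price of the second firm in group $s$. Apply Lemma 4 to $f_1(\xi_1',\xi_2)$ for firm $i(1)$, and to $f_2(\xi_1,\xi_2')$ for firm $i(2)$. Put $\varphi_s=(\hat f_s-\xi_s)/2$. Lemma 6 produces (4) with a moderate $\sigma\le1/(200L_f)$. The remaining $n-2m$ firms belong to no cell and have zero demand.

At a $(\sigma^2/m)$-clearing vector, Lemma 7 gives $|\xi_s'-\xi_s|\le2\sigma$. Hence

$$\big|2\varphi_s(p)-(f_s(\xi)-\xi_s)\big|\le\frac1{99}+\frac1{100}.$$

If $f_s(\xi)-\xi_s>1/5$, then $\xi_s<1-3\sigma$ and $\varphi_s(p)>\sigma$, contrary to (5). The opposite inequality is excluded in the same way. So $\|f(\xi)-\xi\|_\infty\le1/5$, and Lemma 3 completes the proof. □

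Theorem 2 with $m=n$ and Theorem 4 with $m=\lfloor n/2\rfloor$ give the following.

**Corollary 1** Fix $n\ge4$, and consider $n$-firm games satisfying Assumption 1, with $\epsilon$ given in binary. The problem is polynomial for cost ratios up to $\rho_n=1+(4+o(1))/\sqrt n$. It is PPAD-hard for every fixed bound on the cost ratio above $\rho_{\lfloor n/2\rfloor}=1+(4\sqrt2+o(1))/\sqrt n$.

## 6 Conclusion

Under Assumption 1, the two-firm investment game of [16] can be solved in polynomial time. Unless every problem in PPAD can, this does not extend to three firms, even with normal returns and convexity in both the original and the logarithmic variables. With an unrestricted number of firms and at most $m$ active in each portfolio, the largest tractable cost ratio is exactly $\rho_m$.

For a fixed number of firms, our lower bounds use large portfolios and exponentially small $\epsilon$, and they do not locate the critical cost ratio exactly. It lies between $5+2\sqrt6$ and $64$ for three firms, and between $\rho_n$ and $\rho_{\lfloor n/2\rfloor}$ for $n\ge4$.

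## Appendix A Proof of Lemma 3

*Proof* For each firm $i$, first add a one-dimensional cell with $I_k=\{i\}$, $c=1/2$, $Q=0$ and $a=r=\delta/2$. Its solution is $z=\delta(1-p_i)/2$, so it records the price. It changes $g_i$ by at most $\delta/4$. From now on, $g$ is the demand of the enlarged market and $K$ is its number of cells plus $2n+1$.

In this appendix, $O(\cdot)$ hides factors bounded by a fixed power of $T$. The exponent may depend on $\alpha$. We take $\theta$ to be a sufficiently large constant power of $1/T$, and put $\epsilon=\theta^8$. The hidden factors do not depend on $\theta$. Choose a positive integer $B=O(1)$ with $\mathbf 1^\top z_k^i(p)\le B$ for all $i$, $k$ and $p\in[0,1]^n$.

**Construction.** Let $\Phi$ be the standard normal distribution function and put $\chi=-\log\Phi$. We have $\chi(u)\le e^{-u^2/2}$ for $u\ge0$. So we can choose an integer $u_0\ge2$, at most a constant multiple of $\sqrt{\log K}$, with $4K\chi(u_0)\le-\log\alpha$. Put

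$$\omega(v)=\chi(u_0/\sqrt v),\qquad \kappa=2\omega'(1)=u_0\Phi'(u_0)/\Phi(u_0).$$

The numbers $\kappa$, $1/\kappa$ and $1/\chi(u_0)$ are all $O(1)$. With $u=u_0/\sqrt v$,

$$\omega'(v)=\frac{u^3\Phi'(u)}{2u_0^2\Phi(u)}.$$

This decreases in $u$ for $u\ge\sqrt3$, as in the convexity argument of [8]. Hence $\omega$ is increasing and convex on $(0,4/3]$.

Set all $\ell_i=1$. Each return will have distribution $\mathcal N(\mu,\theta^{-8}\Sigma)$, and we specify $\Sigma$ through $v(x)=x^\top\Sigma x$. In all portfolios but the last, the loss level is $\theta^{-4}u_0$, so

$$h(x)=\chi\Big(\frac{u_0+\theta^4\mu^\top x}{\sqrt{v(x)}}\Big). \tag{6}$$

We omit the indices $i,k$ where possible. There are three kinds of portfolios.

*Cell portfolios.* A cell of dimension $N$ becomes a portfolio with assets $0,1,\dots,N$. Let $Px=(x_j-x_0)_{j=1}^N$. A firm of the cell keeps its cost $c$ and has

$$v(x)=(x_0+\theta^2a^\top Px)^2+(Px)^\top(Q+\theta\,\mathrm{Id})Px,$$

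$$\mu_0=c,\qquad(\mu_j)_{j=1}^N=(n+1)c\,\mathbf 1+\theta^2a+\theta^3r,\qquad W=N+1+\theta^3B.$$

We write its investment as $x=\mathbf 1+\theta^3(z_0,z)$.

*Switch portfolios.* For each firm $i$ and each $b\in\{0,1\}$, there is a one-asset portfolio in which only $i$ is active. Its data are

$$c=1,\qquad v(x)=x^2,\qquad\mu=n+2+\theta b,\qquad W=1+8KB\theta^3.$$

We call switch $b$ *empty* if $x=1$, and *full* if $x=W$.

*The last portfolio.* It has one asset and no active firm. Its loss levels are chosen below.

In any portfolio, an inactive firm has $W=|\mathcal A_k|$, $\Sigma=\mathrm{Id}/|\mathcal A_k|$ and $\mu=c\mathbf 1$. Its cost $c$ is that of an active firm, or $1$ if there is none.

**Expansions.** On all investment sets we have $v=1+O(\theta^3)$. The first three derivatives of $\chi$ are bounded on $[0,\infty)$. So (6) differs from $\omega(v(x))$ by $O(\theta^4)$, together with its first and second derivatives. For an active firm in a cell portfolio, differentiation gives

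$$\kappa^{-1}\partial_0h=1+O(\theta^2),\qquad \kappa^{-1}(\partial_jh)_{j=1}^N=\theta^2a+\theta^3Q(z-z_0\mathbf 1)+O(\theta^4). \tag{7}$$

Integrating from $\mathbf 1$, we obtain

$$|h(x)-h(\mathbf 1)|\le2\kappa B\theta^3,\qquad\text{and}\qquad h(x)-h(\mathbf 1)=\kappa\theta^5\big(a^\top z+O(\theta)\big)\ \text{ if }z_0=0. \tag{8}$$

In a switch, $\kappa^{-1}h'=1+O(\theta^3)$. Filling a switch therefore increases $h$ by at least $4K\kappa B\theta^3$.

Let $\tilde x^i$ be the strategy with switch 1 full and every other investment equal to $1$. At $\tilde x^i$, the risks of the first $K-1$ portfolios sum to a number between $0$ and $2K\chi(u_0)\le-\frac12\log\alpha$. The last portfolio contributes $\chi(\theta^4(d+1))$. Choose a rational loss level $d$ such that

$$H^i(\tilde x^i)=-\kappa\theta^5\beta_i+O(\theta^6). \tag{9}$$

The required value of $\chi$ lies in a compact subinterval of $(0,\log2)$ that depends only on $\alpha$. So $d$ is positive and can be found by bisection in polynomial time.

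**Assumptions 1 and 2.** In a cell portfolio, the linear map $x\mapsto(x_0+\theta^2a^\top Px,Px)$ has an inverse of norm $O(1)$. Hence the least eigenvalue of $\Sigma$ is at least $\theta$ divided by a fixed power of $T$. The same is then true of

$$\nabla^2h=2\omega'(v)\Sigma+\omega''(v)\nabla v\nabla v^\top+O(\theta^4).$$

So $h$ is convex. In logarithmic variables its Hessian is

$$\operatorname{diag}(x)\nabla^2h\operatorname{diag}(x)+\operatorname{diag}(x_j\partial_jh).$$

This is also positive definite, because $\partial_jh\ge-O(\theta^2)$ by (7). In a switch, $h$ is convex and increasing, so it is convex in both sets of variables.

A payoff is concave in the firm's logarithmic variables if $\mu\le c(4x^i+\sum_{j\ne i}x^j)$ for each asset. For $n=2$, these are conditions (18) and (19) of [16]. They hold here because every mean lies in $(0,(n+3)c]$.

The risk functions have Lipschitz constants $O(1)$ and can be evaluated in polynomial time. By (9), emptying switch 1 gives $H^i(\mathbf 1)\le-\theta^4$. This supplies the strictly feasible point.

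**The multipliers.** Let $x$ be an $\epsilon$-Nash equilibrium, and let $\hat x^i$ be the exact best response to $x^{-i}$. Strong concavity gives $(\min_kc_k^i)\|x^i-\hat x^i\|^2\le\theta^8$. Thus

$$x^i=\hat x^i+O(\theta^4). \tag{10}$$

By strict feasibility, there is $\lambda_i\ge0$ such that $\lambda_iH^i(\hat x^i)=0$ and $\hat x^i$ maximizes

$$\mathcal U_i=u_i(\cdot,x^{-i})-\lambda_iH^i$$

over $X^i$. Define $q_i$ by $\kappa\lambda_i=1+\theta q_i$. The derivative of $\mathcal U_i$ in switch $b$ is

$$1+\theta b+O(\theta^3)-(1+\theta q_i)\big(1+O(\theta^3)\big).$$

So at $\hat x^i$ this switch is full if $q_i\le b-\theta$, and empty if $q_i\ge b+\theta$.

Suppose that $q_i\le-\theta$. Both switches are then full, and (8) and (9) give

$$H^i(\hat x^i)\ge\kappa\theta^3\big(4KB-2KB-O(\theta^2)\big)>0,$$

which is impossible. Hence $q_i>-\theta$. In particular $\lambda_i>0$ and $H^i(\hat x^i)=0$. If $q_i\ge1+\theta$, both switches are empty, and the same estimates give $H^i(\hat x^i)<0$, which is again impossible.

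Therefore $-\theta<q_i<1+\theta$. Let $p$ be the projection of $q$ onto $[0,1]^n$.

**Recovery of a clearing vector.** Consider an active firm in a cell portfolio. The derivative of $\mathcal U_i$ in asset $0$ is at most $-nc<0$, so $\hat z_0^i=0$. By (7) and (10), the gradient in the remaining assets at $\hat x^i$ is

$$-\theta^3\big(F_k^i(\hat z_k,p)+O(\theta)\big).$$

Thus $\hat z_k$ minimizes the quadratic function associated with (3), with its gradient shifted by $O(\theta)$, over the product of the sets $\{z^i\ge0,\ \mathbf 1^\top z^i\le B\}$. This product contains $z_k(p)$, which is therefore the minimizer without the shift. It follows that $\hat z_k=z_k(p)+O(\theta)$.

Now (8) and (9) give

$$0=H^i(\hat x^i)=\kappa\theta^5\big(g_i(p)+O(\theta)\big)+\Delta_0-\Delta_1.$$

Here $\Delta_0\ge0$ is the risk of switch 0 minus its risk when empty. Similarly, $\Delta_1\ge0$ is the risk of switch 1 when full minus its actual risk.

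If $p_i\le1-\theta$, then $\Delta_1=0$, so $g_i(p)\le O(\theta)$. If $p_i\ge\theta$, then $\Delta_0=0$, so $g_i(p)\ge-O(\theta)$.

By (10), the recording cells let us read from $x$ a rational vector $\tilde p\in[0,1]^n$ with $\tilde p=p+O(\theta)$. The demand has Lipschitz constant $O(1)$, and the recording cells change it by at most $\delta/4$. Hence $\tilde p$ is $\delta$-clearing for the original market. □

## Appendix B Proof of Lemma 4

*Proof* We may assume that $(i,j,l)=(1,2,3)$ and $p=(p_1,p_2,p_3)$.

**A complementarity problem in one cell.** Let $V$ be a symmetric rational $N\times N$ matrix with $\frac12\mathrm{Id}\preceq V\preceq2\,\mathrm{Id}$. Let $b\in\mathbb Q^N$ and $B=(B_1,B_2,B_3)\in\mathbb Q^{N\times3}$. Let $\zeta(p)$ be the solution of

$$0\le\zeta\ \perp\ V\zeta+b+Bp\ge0. \tag{11}$$

Given costs $C=\operatorname{diag}(c^1,c^2,c^3)$, form a cell in which firms 2 and 3 are free and

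$$Q^1=c^1\big(3V-\tfrac43\mathrm{Id}\big),\qquad a^1=3c^1B_1,\qquad r^1=-3c^1b,$$

$$Q^j=0,\qquad a^j=-9c^jB_j,\qquad r^j=0\qquad(j=2,3).$$

The matrix $Q^1$ is positive definite. The equations $F^2=F^3=0$ give

$$z^2=-\tfrac13z^1+6p_2B_2-3p_3B_3,\qquad z^3=-\tfrac13z^1-3p_2B_2+6p_3B_3 .$$

Substituting, we find $F^1=3c^1(Vz^1+b+Bp)$. Hence $z^1=\zeta(p)$. The demand of the cell is $3CB^\top\zeta(p)$ plus an explicit linear function of $p$.

**Cancellation by the dual problem.** The vector $\zeta'=V\zeta+b+Bp$ solves (11) with the data

$$V'=V^{-1},\qquad b'=-V^{-1}b,\qquad B'=-V^{-1}B,$$

because $V'\zeta'+b'+B'p=\zeta$. Moreover,

$$(B')^\top\zeta'=-B^\top\zeta-B^\top V^{-1}(b+Bp).$$

Fix a rational $\rho'\in(1,\rho]$. Use one cell for $(V,b,B)$ with costs $(\rho',1,1)$, and one for $(V',b',B')$ with costs $(1,1,1)$. The nonlinear terms in the demands of firms 2 and 3 cancel exactly. The total demand is

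$$3(\rho'-1)\big(B_1^\top\zeta(p)\big)e_1+\text{an explicit affine function of }p. \tag{12}$$

**Simulation of the circuit.** Rewrite $f$ using

$$\max\{s,t\}=s+\max\{0,t-s\},\qquad \min\{s,t\}=s-\max\{0,s-t\}.$$

Append the gate $\max\{0,f\}$ and eliminate the linear gates. With $\xi=(p_2,p_3)$, the gate values $y^*\in\mathbb R^N$ then satisfy

$$y^*=\max\{0,Gy^*+U\xi+b_0\},\qquad y_N^*=f(\xi).$$

The maximum is taken componentwise, $G$ is strictly lower triangular, and all coefficients have polynomial bit length.

Let the integer $\Lambda\ge1$ bound the sum of the absolute values of all entries of $G$, $U$ and $b_0$. Put

$$\Lambda_1=(1+\Lambda)^N,\qquad\tau=\frac1{100\Lambda_1^3},\qquad\Theta=\operatorname{diag}(\tau,\tau^2,\dots,\tau^N).$$

Choose

$$V=\mathrm{Id}-\Theta G\Theta^{-1}-\Theta^{-1}G^\top\Theta,\qquad b=-\Theta b_0,\qquad B_1=\tau^{N+1}e_N,\qquad(B_2,B_3)=-\Theta U.$$

Since $G$ is strictly lower triangular, $\|V-\mathrm{Id}\|\le2\tau\Lambda\le1/2$. So $V$ satisfies the required bounds.

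Write $\zeta=\Theta y$ and divide row $j$ of (11) by $\tau^j$. This gives

$$y=\max\{0,Gy+U\xi+b_0+e\},\qquad e=\Theta^{-2}G^\top\Theta^2y-\tau p_1e_N.$$

The entries of $\Theta^{-2}G^\top\Theta^2$ are $\tau^{2(l-j)}G_{lj}$ with $l>j$. Hence $\|e\|_\infty\le\tau(\Lambda\|y\|_\infty+1)$.

Induction over the gates gives $\|y^*\|_\infty\le\Lambda_1$ and $\|y-y^*\|_\infty\le\Lambda_1\|e\|_\infty$. With $d=\|y-y^*\|_\infty$, we obtain

$$d\le\tau\Lambda_1(\Lambda\Lambda_1+1+\Lambda d)\le\frac{1+d}{100}.$$

Therefore $d\le1/99$.

Finally, $B_1^\top\zeta=\tau^{2N+1}y_N$. Remove the constant term from (12) and divide the demand by $3(\rho'-1)\tau^{2N+1}$. The lemma follows with $\hat f(p)=y_N$. All data, including $V^{-1}$, are computed exactly in polynomial time. □

## References

1. Chen, X., Paparas, D., Yannakakis, M.: The complexity of non-monotone markets. Journal of the ACM **64**(3) (2017). arXiv:1211.4918
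2. Deligkas, A., Fearnley, J., Savani, R.: Path polymatrix games are PPAD-hard. arXiv:2002.12119. Conference version: Tree polymatrix games are PPAD-hard, ICALP (2020)
3. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
4. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. STOC (2024). arXiv:2311.13738
5. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
6. Hajiaghayi, M., Mahdavi, M.: Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931 (2026)
7. Harks, T., Timmermans, V.: Equilibrium computation in resource allocation games. arXiv:1612.00190
8. Henrion, R., Strugarek, C.: Convexity of chance constraints with independent random variables. Computational Optimization and Applications **41**(2), 263–276 (2008)
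9. Klimm, M., Warode, P.: Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. SODA (2020). arXiv:1811.08354
10. Lampariello, L., Neumann, C., Ricci, J.M., Sagratella, S., Stein, O.: Equilibrium selection for multi-portfolio optimization. European Journal of Operational Research (2021). doi:10.1016/j.ejor.2021.02.033
11. Mehta, R.: Constant rank two-player games are PPAD-hard. SIAM Journal on Computing **47**(5), 1858–1887 (2018)
12. Nguyen, H.N., Lisser, A., Singh, V.V.: Random games under elliptically distributed dependent joint chance constraints. Journal of Optimization Theory and Applications **195** (2022). hal-03341709
13. Papadimitriou, C.H.: On the complexity of the parity argument and other inefficient proofs of existence. Journal of Computer and System Sciences **48**(3), 498–532 (1994)
14. Papadimitriou, C.H., Vlatakis-Gkaragkounis, E.V., Zampetakis, M.: The computational complexity of multi-player concave games and Kakutani fixed points. EC (2023)
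15. Peng, S., Singh, V.V., Lisser, A.: General sum games with joint chance constraints. Operations Research Letters **46**(5), 482–486 (2018)
16. Peng, S., Yadav, N., Lisser, A., Singh, V.V.: Chance-constrained games with mixture distributions. Preprint hal-03106544 (2021)
17. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica **33**(3), 520–534 (1965)
18. Rubinstein, A.: Inapproximability of Nash equilibrium. SIAM Journal on Computing **47**(3), 917–959 (2018)
19. Singh, V.V., Lisser, A.: A second order cone programming formulation for zero sum game with chance constraints. European Journal of Operational Research **275**, 839–845 (2019)
20. Yang, Y., Rubio, F., Scutari, G., Palomar, D.P.: Multi-portfolio optimization: a potential game approach. IEEE Transactions on Signal Processing **61**(22), 5590–5602 (2013)
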